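# Convergence of the Symmetric Multiplicative Margin Perceptron on Separable Data Is Undecidable

Claude

*Autonomous unpublished manuscript*

## Abstract

The multiplicative margin Perceptron (MMPerc) applies the ordinary, symmetric Perceptron update whenever the true class score fails to lead by a fraction $\alpha$ of itself. On data of radius $R$ and margin $\gamma$, it is known to converge when $\alpha<\gamma^2/R^2$, and a standard argument extends this to $\alpha<\gamma/R$. We show that for smaller margins no general convergence theory is possible. For every rational $\alpha\in(0,1)$, MMPerc with three classes and zero initial weights can simulate any counter machine on a finite training set. The examples must make their first appearances in a given order, but the order is otherwise arbitrary as long as each example recurs. Consequently, convergence is undecidable, and no computable function of the training set bounds the number of misclassifications in convergent runs.

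This holds for integer data of fixed size and dimension that admit a zero-loss classifier and have $\gamma\ge c_0\alpha(1-\alpha)^3R$, where $c_0>0$ is a constant. On the same data, the standard Perceptron and the asymmetric variants of MMPerc converge within a number of updates that depends only on $\alpha$. Undecidability also holds for binary data that admit a zero-loss classifier, without the quantitative margin estimate.

# 1 Introduction

**The Perceptron convergence theorem.** If some linear classifier meets the Perceptron's training criterion, the Perceptron finds one. The number of its mistakes is bounded in terms of the radius $R$ and the margin $\gamma$ of the data (Novikoff, 1962), (Crammer & Singer, 2003). Whether training ends is therefore a question of linear feasibility. The same is true with an additive margin threshold.

**Multiplicative margins.** A threshold proportional to the true class score was proposed in (Kussul et al., 2001) and is used with binary hypervectors in Hyperdimensional Computing (HDC). It was analyzed in (Rachkovskij et al., 2026), where two kinds of update are distinguished. The *symmetric* one is Rosenblatt's. The *asymmetric* one follows the subgradient of the multiplicative hinge loss.

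For the symmetric rule, Theorem 1 of that paper gives the mistake bound $(2-\alpha)R^2/(\gamma^2-\alpha R^2)$, provided that $\alpha<\gamma^2/R^2$. Its reported experiments all use this rule, with $\alpha$ as large as 0.95. It is natural to ask how far the guarantee extends. One would expect convergence at least whenever the requested multiplicative margin is attainable.

**Our study.** This expectation is false, and no decidable criterion can replace it. The small mismatch between the inequality that the symmetric rule tests and the direction in which it moves is enough for universal computation.

Our main **contributions** are the following. Throughout, training starts from zero weights and every example is presented infinitely often.

1. For every $\alpha\in(0,1)$, we give six points with a zero-loss classifier and $\gamma\ge\alpha R/16$ on which MMPerc fails to converge in every order (Theorem 1).
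2. For every rational $\alpha\in(0,1)$, we simulate any counter machine by MMPerc on three-class integer data with a zero-loss classifier and $\gamma/R=\Omega(\alpha(1-\alpha)^3)$. Only the order of first appearances is prescribed (Theorem 2).
3. We obtain the same simulation on binary data, without the margin estimate (Theorem 3).
4. We deduce that convergence is undecidable and that convergent runs have no computable mistake bound. After examples are suitably duplicated, the simulation also works under random reshuffling, with probability arbitrarily close to one (Corollary 1).

# 2 Background and Basic Notions

## 2.1 The Model

There are $K$ classes, and the weight matrix $W$ has rows $w_1,\dots,w_K$. Matrix norms and dot products are those of Frobenius, and $e_i$ denotes a standard basis vector. An example $(x,y)$ has the score vector $s=Wx$. Its *competitor* $c$ is the class $i\neq y$ with the largest score, ties going to the smallest index. Put

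$$\rho=1-\alpha,\qquad z_{yi}(s)=\rho s_y-s_i . \tag{2.1}$$

We call the numbers $z_{yi}(s)$, $i\ne y$, the *slacks* of the example. The competitor has the smallest slack. The example is *violated* if $z_{yc}(s)\le0$ and *satisfied* otherwise. Its loss is $\max(0,-z_{yc}(s))$.

MMPerc starts from $W=0$. When a violated example is presented, it performs the *update*

$$W\leftarrow W+(e_y-e_c)x^{\mathsf T}. \tag{2.2}$$

We let $M$ denote the number of updates, which (Rachkovskij et al., 2026) call mistakes. We reserve the word *misclassification* for an update with $s_y<s_c$.

That paper writes the test with a strict inequality, under which training could not leave $W=0$. All our results hold whether equality triggers an update always or only when all scores are zero.

The variant MMPerc-Abs uses the threshold $\alpha|s_y|$ in place of $\alpha s_y$. From $W=0$ it coincides with MMPerc. Indeed, (2.2) keeps the sum of the scores at zero, so $s_y<0$ forces $s_c>0$, and then both tests fire.

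The asymmetric variant MMPerc-Asm uses the test of MMPerc but adds $(1-\alpha)x$ to $w_y$. MMPerc-AbsAsm uses the test of MMPerc-Abs and adds $(1-\alpha\operatorname{sign}s_y)x$. Both subtract $x$ from $w_c$.

## 2.2 Separability and Training Orders

A training set is a finite list of examples, and $R=\max\|x\|$. It is *separable with margin* $\gamma$ if some $U$ with $\|U\|=1$ satisfies $(Ux)_y-(Ux)_i\ge\gamma$ for all examples and all $i\ne y$. It is *one-vs-all separable with margin* $\gamma$ if, more strongly,

$$(Ux)_y\ge\gamma>0,\qquad (Ux)_i\le0\quad(i\ne y). \tag{2.3}$$

Such a $U$ satisfies every example, and so has zero loss, for **every** $\alpha\in(0,1)$.

An infinite presentation order is *fair* if each example occurs in it infinitely often. It is *admissible* if it is fair and the examples make their first appearances in the listed order. Cyclic presentation is admissible. So is one epoch in the listed order followed by arbitrarily permuted epochs. Training *converges* if it makes finitely many updates.

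## 2.3 Counter Machines

A counter machine has finitely many states and finitely many counters with values in $\{0,1,2,\dots\}$. An instruction either increments a counter, or branches on whether a counter is zero and decrements it if it is not. On input $n$, the first counter starts at $n$ and the others at zero.

Our only external ingredient is the following theorem (Minsky, 1967, Chapter 14): *there is a counter machine for which no algorithm decides, given $n$, whether it halts on input $n$.*

# 3 Method

Section 3.1 records the conditions under which convergence follows by known arguments. Section 3.2 gives a small counterexample, and section 3.3 contains the main results.

## 3.1 Sufficient Conditions for Convergence

### 3.1.1 Proposition 1 (Mistake bounds)

For every $K$ and every order:

(1) On data separable with margin $\gamma>\alpha R$, MMPerc makes at most $2R^2/(\gamma-\alpha R)^2$ updates.

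(2) On data one-vs-all separable with margin $\gamma$, MMPerc-Asm and MMPerc-AbsAsm make at most $5R^2/((1-\alpha)\gamma)^2$ updates.

**Proof.** See Supplementary Note 2.1.

Both parts are routine. Part (1) adapts the analysis of the fixed margin Perceptron (Tsampouka & Shawe-Taylor, 2005), (Panagiotakopoulos & Tsampouka, 2011). Part (2) is Novikoff's argument.

## 3.2 Non-Convergence in the Presence of a Zero-Loss Classifier

### 3.2.1 Theorem 1 (Six points)

For every $\alpha\in(0,1)$, there are six examples in $\mathbb R^9$ with three classes that are one-vs-all separable with margin $\gamma\ge\alpha R/16$, and on which MMPerc converges in no fair order. Non-convergence and one-vs-all separability persist under all sufficiently small perturbations of the points.

**Proof.** See Supplementary Note 2.2.

Thus the hypothesis of Proposition 1(1) cannot be weakened by more than a constant factor, even if zero loss is promised. One might still hope to recognize the bad training sets, or to bound the length of the runs that do converge. The next section excludes both.

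## 3.3 Undecidability of Convergence

### 3.3.1 Theorem 2 (Simulation on integer data with a margin)

For every counter machine $\mathcal C$ there is a constant $c_0>0$ with the following property. For every rational $\alpha\in(0,1)$, some algorithm maps each input $n$ to a three-class training set $\mathcal D_n$ of integer vectors such that:

(1) The size and dimension of $\mathcal D_n$ do not depend on $n$.

(2) $\mathcal D_n$ is one-vs-all separable with margin $\gamma\ge c_0\,\alpha(1-\alpha)^3R$.

(3) In every admissible order, MMPerc converges on $\mathcal D_n$ if and only if $\mathcal C$ halts on $n$. If $\mathcal C$ performs at least $T$ steps on $n$, then MMPerc makes at least $T$ misclassifications.

### 3.3.2 Theorem 3 (Simulation on binary data)

For every counter machine $\mathcal C$ and every rational $\alpha\in(0,1)$, some algorithm maps each input $n$ to a three-class training set of vectors with components in $\{0,1\}$ that is one-vs-all separable and has property (3) of Theorem 2.

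**Proof.** For both theorems, see Supplementary Note 2.3.

### 3.3.3 Corollary 1 (No convergence test and no mistake bound)

Fix a rational $\alpha\in(0,1)$. Apply Theorem 2 or Theorem 3 to the machine of section 2.3. On the resulting family of training sets:

(1) It is undecidable whether MMPerc converges under cyclic presentation.

(2) No computable function of the training set bounds the number of misclassifications in all convergent cyclic runs.

(3) For every $\varepsilon>0$, one can compute multiplicities for the examples so that, when every epoch is shuffled uniformly at random, property (3) of Theorem 2 holds with probability at least $1-\varepsilon$.

**Proof.** See Supplementary Note 2.4.

## 3.4 Discussion

**The mechanism.** Let $y,\bar y$ be the classes 2 and 3 in some order. Consider a point $x$ with label 1 and a nearby point $x+p$ with label $y$. Since the scores sum to zero,

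$$z_{1y}(Wx)+z_{y1}(W(x+p))=z_{y1}(Wp)+\alpha\,(Wx)_{\bar y}. \tag{3.1}$$

Updating both points, each against the other's class, adds $p$ to $w_y$ and increases the first term on the right. When $\alpha=0$, this is the progress that makes the Perceptron converge. When $\alpha>0$, the score of the third class can cancel that progress exactly.

The pair can then be used forever as an instruction that adds $p$ to the weights. The choice of the competitor supplies conditional branching. We arrange that at most one example is violated at any time after start-up, which makes the later order irrelevant.

**Number of classes.** Three classes are necessary. With two classes $s_c=-s_y$, and MMPerc is the standard Perceptron.

# 4 Discussion

For $\alpha$ bounded away from 1, the results locate a transition up to a constant factor. If $\gamma/R\ge2\alpha$, MMPerc makes at most $8R^2/\gamma^2$ updates. If $\gamma/R$ is only known to exceed a small constant times $\alpha$, convergence is undecidable.

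They also separate the two update rules. On the sets $\mathcal D_n$, both asymmetric rules stop within a number of updates that depends only on $\alpha$, by Proposition 1(2). So does the standard Perceptron. Removing the factor $1-\alpha$ from one line of MMPerc-Asm turns such a run into an arbitrary computation.

A binary search for the largest attainable $\alpha$ is suggested in (Rachkovskij et al., 2026, section 5.1.3). Convergence of the symmetric rule is not a valid test for such a search, since it can fail when every $\alpha\in(0,1)$ is attainable.

These are worst-case results, and they do not conflict with good accuracy under a fixed epoch budget. In particular, they do not bound the accuracy of the best weights seen during training.

## 4.1 Future Research Directions

Theorems 2 and 3 prescribe the order of first appearances and rely on exact cancellations. Theorem 1 needs neither, and we do not know whether undecidability does. We also leave open the versions with non-negative or quantized weights, and whether the margin estimate of Theorem 2 can be achieved on binary data.

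# 5 Conclusion

With three classes and the symmetric update, a multiplicative margin makes Perceptron training capable of universal computation, even on data with a zero-loss classifier. For $\alpha$ bounded away from 1, its mistake bound can be extended to margins of order $\alpha R$, and below a constant multiple of that level no computable bound exists.

# 1 Supplementary Note 1: Related Work

## 1.1 Convergence and Failure of Perceptrons

Thresholds proportional to the weight norm are analyzed in (Tsampouka & Shawe-Taylor, 2005), (Panagiotakopoulos & Tsampouka, 2011), (Charles et al., 2019). Those algorithms converge whenever the requested margin is below the maximum one.

The Perceptron can cycle when the data points move strategically in response to it (Ahmadi et al., 2020). Our training sets are fixed. The standard multiclass Perceptron can need super-polynomially many updates on Gaussian data (Diakonikolas et al., 2026). That lower bound does not involve a margin threshold.

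## 1.2 Learning Dynamics as Computation

The closest earlier work is (Chatziafratis et al., 2019). It shows that online gradient descent, with a prescribed sequence of examples, encodes polynomial-space computation in bounded weights. We owe to it the idea of treating small groups of examples as instructions that act on the weights.

Turing machines have also been simulated by replicator dynamics in games (Andrade et al., 2022) and by gradient descent on specially designed networks (Welper, 2020). Here the model is an existing linear classifier, memory is unbounded, zero loss is attainable, and the order is free after the first appearances. We are not aware of an earlier undecidability result for this rule.

# 2 Supplementary Note 2: Proofs

## 2.1 Proof of Proposition 1

(1) At an update, $s_y-s_c\le\alpha s_y\le\alpha R\|W\|$. The new matrix $W'$ therefore satisfies
$$\|W'\|^2\le\|W\|^2+2\alpha R\|W\|+2R^2\le(\|W\|+\alpha R)^2+2R^2.$$
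By induction, $\|W\|\le\alpha RM+R\sqrt{2M}$ after $M$ updates. Since $\gamma M\le\langle U,W\rangle\le\|W\|$, the bound follows.

(2) Each update is $\Delta=(\mu e_y-e_c)x^{\mathsf T}$ with $\rho\le\mu\le2$, and the test that triggers it says that $\langle W,\Delta\rangle\le0$. Also $\|\Delta\|^2\le5R^2$, and $\langle U,\Delta\rangle\ge\rho\gamma$ by (2.3). Hence $\rho\gamma M\le\|W\|\le R\sqrt{5M}$. **Q.E.D.**

## 2.2 Proof of Theorem 1

For each ordering $(y,c,o)$ of $\{1,2,3\}$, take the following point with label $y$:
$$x_{yc}=\left(\xi_{yc},\ \tfrac\alpha2 f_{yc}\right),\qquad \xi_{yc}=e_y+e_c-2e_o+\tfrac\alpha4(e_y-e_c).$$
Here the $f_{yc}$ are the six standard basis vectors of $\mathbb R^6$. We have $R^2=6+3\alpha^2/8$.

Let $U$ vanish on the first three coordinates and have the column $\frac12(e_y-\frac13\mathbf 1)$ at $f_{yc}$. Then $\|U\|=1$. Each true score is $\alpha/6\ge\alpha R/16$, and all other scores are $-\alpha/12$.

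Define $\Psi(W)=\sum_{y\ne c}z_{yc}(Wx_{yc})$. Then $\Psi(W)=\langle F,W\rangle$, where $F=\sum_{y\ne c}(\rho e_y-e_c)x_{yc}^{\mathsf T}$.

The left $3\times3$ block of $F$ commutes with all permutation matrices and annihilates $\mathbf 1$. Its trace is $6\beta$, where
$$\beta=\langle\rho e_y-e_c,\xi_{yc}\rangle=-\alpha+(2-\alpha)\alpha/4\le-\alpha/2 .$$
So this block acts on zero-sum vectors as multiplication by $3\beta$. An update on $x_{yc}$ with either competitor $i$ changes $\Psi$ by
$$3\beta\,\langle e_y-e_i,\xi_{yc}\rangle+\tfrac{\alpha^2}4\langle e_y-e_i,\rho e_y-e_c\rangle\ \le\ 3\cdot\left(-\tfrac\alpha2\right)\cdot\tfrac\alpha2+\tfrac{\alpha^2}2=-\tfrac{\alpha^2}4 .$$

Thus $\Psi\le-\alpha^2M/4$ at all times, so some example is always violated. In a fair order the updates never stop. The twelve possible changes of $\Psi$ and the scores under $U$ are continuous in the points and have strict signs. This gives the claim about perturbations. **Q.E.D.**

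## 2.3 Proof of Theorems 2 and 3

Section 2.3.2 builds a finite control that leaves one example violated at a time. Section 2.3.3 stores the counters, and section 2.3.4 produces the required initial weights from $W=0$. Sections 2.3.5 and 2.3.6 choose the parameters for the two theorems.

### 2.3.1 Notation

Let $H=\{s\in\mathbb R^3:s_1+s_2+s_3=0\}$. All columns of all weight matrices below lie in $H$. From now on $y\in\{2,3\}$, $\bar y=5-y$, and
$$a_y=e_y-e_1 .$$

An update with label $y$ and competitor 1 adds $a_yx^{\mathsf T}$. An update with label 1 and competitor $y$ subtracts $a_yx^{\mathsf T}$. On $H$ we have $z_{1y}(s)=-(1+\rho)s_y-\rho s_{\bar y}$. Adding $-a_y$ to a score vector changes the slacks as follows:

| slack | $z_{1y}$ | $z_{1\bar y}$ | $z_{y1}$ | $z_{y\bar y}$ | $z_{\bar y1}$ | $z_{\bar yy}$ |
|---|---|---|---|---|---|---|
| change | $1+\rho$ | $\rho$ | $-(1+\rho)$ | $-\rho$ | $-1$ | $1$ |

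The constants $C_1,C_2,\dots$ and those in $O(\cdot)$ depend at most on the machine $\mathcal C$. In particular, they do not depend on $\alpha$ or $n$.

### 2.3.2 The Control

A *flowchart* is a finite directed graph whose edges have types in $\{2,3\}$, with at most one edge of each type leaving a node. Each node $v$ carries a pair of *tokens* $(\kappa_2(v),\kappa_3(v))$. Different nodes carry different pairs, and an edge of type $y$ preserves $\kappa_{\bar y}$.

Assign a vector $h_v$ to each node with an outgoing edge, and a vector $t_e$ to each edge. All these vectors lie in a common *register space*. Fix a path $v_0,v_1,\dots$ that is infinite or ends at a node with no outgoing edge. Fix a matrix $V_0$. When the path leaves $v_j$ by an edge $e$ of type $y$, set
$$V_{j+1}=V_j+a_y(t_e-h_{v_j})^{\mathsf T}.$$

Assume that, for some $C\ge1$ and $\Lambda>0$, the following hold for all $j$:

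- **(A1)** $\|h_v\|^2\le C$ and $\|t_e\|^2\le C$ for all $v,e$.
- **(A2)** $z_{12}(V_jh_v)\ge-C$ and $z_{13}(V_jh_v)\ge-C$ for all $v$.
- **(A3)** If the path leaves $v_j$ by an edge of type $y$, then $s=V_jh_{v_j}$ satisfies $z_{1y}(s)\le C$ and $z_{1y}(s)<z_{1\bar y}(s)$.
- **(A4)** For every edge $e$, of type $y$, we have $|z_{y1}(V_jt_e)-\Lambda|\le C$ and $z_{y\bar y}(V_jt_e)\ge\Lambda-C$.

**Lemma 1.** Suppose $\Lambda\ge C_1C/\rho^3$, with $C_1$ a large constant. By appending binary coordinates, one can extend $h_v$ to a *head* $x_v$ with label 1, and $t_e$ to a *tail* $x_e$ labeled by the type of $e$. One can extend $V_j$ to $W_j$ so that:

(a) If the path leaves $v_j$ by an edge $e$ of type $y$, the only violated example at $W_j$ is $x_{v_j}$, with competitor $y$. After its update, the only violated example is $x_e$, with competitor 1. The update on $x_e$ yields $W_{j+1}$.

(b) If the path ends at $v_j$, no example is violated at $W_j$.

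(c) If $\|V_jh_{v_j}\|\le C$, the update on $x_{v_j}$ is a misclassification.

All heads and tails have squared norm $O(\Lambda)$. The appended coordinates depend only on the flowchart, $\alpha$, $C$ and $\Lambda$.

**Proof.** For a large constant $C_2$, put $S=\lceil C_2C/\rho\rceil$ and $G=\lceil C_2S/\rho\rceil$. Let $S'$ and $L$ be the integers nearest to
$$\frac{1+3\rho/2}{1+2\rho}\,S\qquad\text{and}\qquad\frac{\Lambda}{1+\rho/2},$$
respectively. For $C_1$ large enough, $L\ge C_2G/\rho$. Append these blocks of coordinates:

- a *token block* $(y,\kappa)$ of size $S$ for each $y$ and each token $\kappa$;
- an *offset block* of size $S'$ for each $y$;
- one *common lock* of size $G$;
- a *private lock* of size $L$ for each node.

The head $x_v$ has ones on the token blocks $(2,\kappa_2(v))$ and $(3,\kappa_3(v))$, on both offset blocks, on the common lock, and on the private lock of $v$. For an edge $e$ from $v$ to $v'$, the tail $x_e$ has the same ones, except that it uses the token blocks of $v'$. All other appended entries are zero.

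For each $y$, the matrix $W_j$ has columns $a_y$ on the block $(y,\kappa_y(v_j))$ and columns $-a_y$ on offset block $y$. Its other appended columns are zero. Since an edge of type $y$ preserves $\kappa_{\bar y}$, we get $W_{j+1}=W_j+a_y(x_e-x_{v_j})^{\mathsf T}$ along the path.

*The state $W_j$.* The appended coordinates contribute $O(S)$ to all scores. By (A4), every tail is satisfied.

For a head $x_v$, let $I_y=1$ if $\kappa_y(v)=\kappa_y(v_j)$, and $I_y=0$ otherwise. The appended coordinates contribute $SI_y-S'$ to $s_y$. Their contribution to $z_{1y}$ is therefore
$$(1+3\rho/2)S-(1+\rho)SI_y-\rho SI_{\bar y}+O(1).$$

If $v\ne v_j$, this is at least $\rho S/2-O(1)$ for both $y$, so the head is satisfied by (A2). This proves (b). If $v=v_j$, the two slacks receive exactly the same contribution, which is $-\rho S/2+O(1)$. By (A3), this head is violated with the required competitor.

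Under the hypothesis of (c), both $s_2$ and $s_3$ are at least $S-S'-C\ge\rho S/6-1-C>0$. Then $s_1<0$, which proves (c).

*The state after the head update.* The score vector of an example $x$ changes by $-\langle x_{v_j},x\rangle a_y$. The dot product is $G+L+O(S)$ for the head and tails of $v_j$, and $G+O(S)$ for all other examples. The table gives the following.

- Every slack of every head is at least $\rho G-O(S)>0$.
- Every slack of a tail of another node is at least $\Lambda-O(G)>0$.
- If $v_j$ has a tail with label $\bar y$, its slacks are at least $\Lambda-L-O(G)=\rho L/2-O(G)>0$.
- The tail $x_e$ has $z_{y\bar y}\ge\Lambda-\rho L-O(G)>0$, and
$$z_{y1}=\Lambda-(1+\rho)L+O(G)=-\rho L/2+O(G)<0.$$

The constants in these $O(\cdot)$ terms are absolute, so all the inequalities hold for large $C_2$. This proves (a). **Q.E.D.**

### 2.3.3 The Registers

**Normal form.** Add to $\mathcal C$ a counter that is always zero, and insert a test of it after every instruction. Regard an increment as a test with two identical branches. Then each non-halting state $q$ tests a counter $i(q)$. It takes the transition $(q,2)$ if that counter is positive, and $(q,3)$ if it is zero. A transition changes at most one counter, by $\pm1$, and moves to a different state.

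**The flowchart.** Each state $q$ is a node with tokens $(q,q)$. A transition $(q,y)$ leading to $q'$ becomes a path from $q$ to $q'$ through new nodes. For an integer $P\ge1$ chosen later, this path consists of:

1. one *test edge* of type $y$;
2. a run of $P$ *write edges* of type $\bar y$;
3. a run of $P$ write edges of type $y$.

The last edge of each run sets the token of its type to $q'$. Every other edge sets the token of its type to a *fresh* symbol, used by no other edge. Since $q'\ne q$, all nodes carry different pairs. The computation on input $n$ defines the path $v_0,v_1,\dots$.

**Register contents.** Let $E$ have an orthonormal basis consisting of $\mathsf o$ (constant), $\mathsf k$ (clock), $\mathsf u$ (unit), and one vector $\mathsf c_i$ for each counter. After $T$ transitions, with counter values $n_i$, put
$$\theta=B\,\mathsf o+(B+\zeta T)\,\mathsf k+\epsilon\,\mathsf u+\epsilon\sum_i n_i\mathsf c_i .$$
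The positive parameters will satisfy $\epsilon\le\zeta$ and $\epsilon(n+1)\le B$. Then all entries of $\theta$ are non-negative, and the clock entry is the largest.

The register space is $E\oplus E$, and we call its summands copy 2 and copy 3. For $f\in E$ and $\sigma\in H$, write $f\otimes\sigma=(\sigma_2f,\sigma_3f)$. Thus $f\otimes a_y$ is $f$ placed in copy $y$. Define
$$V(\theta)=\sum_y a_y(\theta\otimes a_y)^{\mathsf T},\qquad\text{so that}\qquad V(\theta)(f\otimes\sigma)=\langle\theta,f\rangle\,\sigma. \tag{S1}$$

For distinct classes $i,j$, let $\nu_{ij}\in H$ have the entry 1 at $i$, the entry $\rho$ at $j$, and the entry $-(1+\rho)$ at the third class $l$. Then
$$z_{ij}(\nu_{ij})=0,\qquad z_{il}(\nu_{ij})=1+2\rho,\qquad z_{ji}(\nu_{ij})=-\alpha(1+\rho).$$
Also put $b_y=(3e_y-\mathbf 1)/(1+2\rho)$, so that $z_{y1}(b_y)=z_{y\bar y}(b_y)=1$. Finally, let $\lambda>0$ be a parameter and set $\Lambda=\lambda B$.

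**Test edges.** For a non-halting state $q$ and its test edge $e$ of type $y$, set
$$h_q=\lambda(2\mathsf c_{i(q)}-\mathsf u)\otimes\nu_{12},\qquad t_e=\lambda\,\mathsf o\otimes b_y .$$
By (S1), $V(\theta)t_e=\Lambda b_y$, and
$$z_{12}(V(\theta)h_q)=0,\qquad z_{13}(V(\theta)h_q)=(1+2\rho)\lambda\epsilon\,(2n_{i(q)}-1). \tag{S2}$$
The smaller slack belongs to class 2 when the counter is positive, and to class 3 when it is zero.

**Write edges.** The next lemma is the cancellation described after (3.1).

**Lemma 2.** Let $p=\eta\,\mathsf k\otimes a_y+p'$, where $\eta\ge\alpha$ and $\|p'\|+\lambda\le\eta/C_3$ for a large constant $C_3$. There are vectors $h$ and $t=h+p$, of norm $O(\eta/\alpha)$, such that for every $\theta$ as above,
$$z_{1y}(V(\theta)h)=0,\qquad z_{1\bar y}(V(\theta)h)\ge B/2,$$
$$z_{y1}(V(\theta)t)=\Lambda,\qquad z_{y\bar y}(V(\theta)t)\ge\Lambda .$$
The vector $h$ is a linear function of $p-\lambda\,\mathsf o\otimes b_y$ with rational coefficients that depend only on $\alpha$ and $y$.

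**Proof.** Every $\sigma\in H$ satisfies
$$\sigma=\frac{-z_{1y}(\sigma)\,\nu_{y1}-z_{y1}(\sigma)\,\nu_{1y}}{\alpha(1+\rho)} .$$
In particular, $a_y=(\nu_{y1}-\nu_{1y})/\alpha$. Applying this identity to each register gives $f,g\in E$ with
$$p-\lambda\,\mathsf o\otimes b_y=g\otimes\nu_{y1}-f\otimes\nu_{1y}.$$

Both $f$ and $g$ differ from $(\eta/\alpha)\mathsf k$ by $O((\|p'\|+\lambda)/\alpha)$ in the $\ell_1$ norm. For large $C_3$, this is at most $\eta/(2\alpha)$. The clock entry of $\theta$ is the largest in absolute value and is at least $B$. Hence $\langle\theta,f\rangle\ge B/2$ and $\langle\theta,g\rangle\ge B/2$.

Take $h=f\otimes\nu_{1y}$, so that $t=g\otimes\nu_{y1}+\lambda\,\mathsf o\otimes b_y$. By (S1),
$$V(\theta)h=\langle\theta,f\rangle\nu_{1y},\qquad V(\theta)t=\langle\theta,g\rangle\nu_{y1}+\Lambda b_y .$$
The four claims follow. **Q.E.D.**

**Checking (A1)–(A4).** Call $t_e-h_v$ the *write* of an edge $e$ leaving $v$. We will give each write edge a write $p$ as in Lemma 2, with no clock component in $p'$, and take its $h_v,t_e$ from that lemma. A transition changes $\theta$ by a vector $\delta$ that depends only on the transition. We will ensure the following condition:

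> **(W)** For each $y$, the writes of the edges of type $y$ on the path of a transition sum to $\delta\otimes a_y$.

Start from $V_0=V(\theta)$, with $\theta$ the initial contents. By (W), $V_j$ equals $V(\theta)$ exactly at every state node. Within a transition, it differs from $V(\theta)$ by at most $2P$ terms $a_y(t_e-h_v)^{\mathsf T}$.

The vectors $h_v,t_e$ do not involve $B$. So we can choose $C$, independently of $B$, to exceed $3\lambda\epsilon$ plus the effect of these terms on any slack, and to satisfy (A1). Then (A2) and (A4) follow from (S2), the identity $V(\theta)t_e=\Lambda b_y$ for test edges, and Lemma 2. Condition (A3) holds at state nodes by (S2). At all other nodes it holds by Lemma 2, once $B>4C$.

At a test of a zero counter, $\|V_jh_q\|\le3\lambda\epsilon\le C$. By Lemma 1(c), every step of the original machine is thus followed by a misclassification.

### 2.3.4 The Start-Up

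The matrix $W_0$ of Lemma 1 has the form $\sum_ya_y(w_y^0)^{\mathsf T}$, where $w_2^0$ and $w_3^0$ have disjoint supports. Call a vector *aligned* with $w_y^0$ if each of its nonzero entries has the same sign as the corresponding entry of $w_y^0$.

Consider any matrix met in the run of Lemma 1, restricted to the support of $w_y^0$. It equals $a_y\omega^{\mathsf T}+X$, where $\omega$ is aligned with $w_y^0$. The term $X$ consists only of the writes within the current transition and possibly one pending head update. Let $\chi$ be a bound on $\|X\|$ over the whole run.

Choose decompositions $w_y^0=\phi_{y,1}+\dots+\phi_{y,m}$ into vectors aligned with $w_y^0$. Choose an integer $Z$ such that, for all $y,j$,
$$Z>\langle\phi_{y,j},w_y^0\rangle,\qquad \rho Z>2\chi\|\phi_{y,j}\| . \tag{S3}$$

For each $y$, append new blocks $A_{y,j}$ and $A'_{y,j}$ of size $Z$, for $1\le j\le m$, and put $A_{y,0}=\emptyset$. Heads and tails vanish on these blocks. Define the *starters*
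$$x_{y,j}=(-1)^{j+1}\phi_{y,j}+\mathbf 1[A_{y,j-1}\cup A_{y,j}\cup A'_{y,j}],$$
with label $y$ for odd $j$ and label 1 for even $j$. List the starters first, in increasing order of $j$ for each $y$. List the heads and tails after them.

**Lemma 3.** In every admissible order, each starter is updated at its first appearance and never again. When all starters have appeared, the weights equal $W_0$ on the old coordinates.

**Proof.** We show by induction that the update on $x_{y,j}$ adds $(-1)^{j+1}a_yx_{y,j}^{\mathsf T}$. The starters for $y=2$ and $y=3$ have disjoint supports. So during the start-up, the score vector of $x_{y,j}$ has the form $(-1)^{j+1}\mu a_y$ for a scalar $\mu$.

If $\mu>0$, both slacks are at least $\rho\mu$. If $\mu<0$, the starter is violated, with competitor 1 for odd $j$ and competitor $y$ for even $j$. This is the claimed update.

At the first appearance of $x_{y,1}$ all its scores are zero, and the tie rule selects competitor 1. At the first appearance of $x_{y,j}$ with $j>1$, alignment and (S3) give
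$$\mu=\langle\phi_{y,j},\ \phi_{y,1}+\dots+\phi_{y,j-1}\rangle-Z<0 .$$

After this update, the block $A_{y,j-1}$ contributes 0 to $\mu$, the block $A_{y,j}$ contributes $Z$ or 0, and the block $A'_{y,j}$ contributes $Z$. The old coordinates contribute a non-negative amount, by alignment. So $\mu\ge Z$ for the rest of the start-up. On the old coordinates, the updates sum to $\sum_{y,j}a_y\phi_{y,j}^{\mathsf T}=W_0$.

In the subsequent run of Lemma 1, the new blocks do not change. The score vector of the starter is $(-1)^{j+1}(\mu a_y+X\phi_{y,j})$ with $\mu\ge Z$. Its slacks are at least $\rho Z-\sqrt2\,\chi\|\phi_{y,j}\|$, which is positive by (S3). **Q.E.D.**

After the start-up, at most one example is violated at any time. By fairness it is eventually presented, and no other presentation changes the weights. So MMPerc follows the path of the computation, and it converges exactly when that path ends. This gives property (3) of Theorem 2 once the parameters have been chosen.

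### 2.3.5 Integer Data

**Parameters.** Take $P=1$, $\eta=\zeta=\alpha$, $\lambda=\alpha/C_4$ and $\epsilon=\lambda/(n+1)$, where $C_4$ is a large integer.

For a transition $(q,y)$ with test edge $e$, give the write edge of type $\bar y$ the write $\delta\otimes a_{\bar y}$. Give the write edge of type $y$ the write $\delta\otimes a_y-(t_e-h_q)$. Then (W) holds. In both cases $\|p'\|=O(\lambda)$, so Lemma 2 applies for large $C_4$.

All the vectors $h_v,t_e$ have norm $O(1)$, so we can take $C=O(1)$. Put $\Lambda=\lceil C_1C/\rho^3\rceil$, with $C_1>4$, and $B=\Lambda/\lambda$. Then $B>4C$, $\epsilon(n+1)\le B$, and $\alpha B=O(\rho^{-3})$.

Take $m=\lceil\alpha^{-2}\rceil$ and $\phi_{y,j}=w_y^0/m$. Since $\|w_y^0\|=O(B)$, we have
$$\langle\phi_{y,j},w_y^0\rangle=O(\alpha^2B^2)=O(\rho^{-6}),\qquad\|\phi_{y,j}\|=O(\rho^{-3}).$$
Also $\chi=O(\sqrt\Lambda)=O(\rho^{-3/2})$. So (S3) holds with some $Z=O(\rho^{-6})$ independent of $n$. It follows that $R=O(\rho^{-3})$, and that the size and dimension do not depend on $n$.

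**The separator.** Define a matrix $U$ as follows.

- On the register space, $U=(2/\eta)V(\mathsf k)$.
- On each token block $(y,\kappa)$ with $\kappa$ fresh, its columns are $a_y/S$.
- On the private lock of each node $v$ that has a head, choose equal columns so that $Ux_v=\frac13(2,-1,-1)^{\mathsf T}$.
- All other columns are zero.

Let $e$ be an edge of type $y$ leaving $v$. We claim that $U(x_e-x_v)=\mu a_y$ with $\mu\ge1$. For a test edge, the clock contributes 0 to $\mu$ and the tokens contribute 1. For a write edge, the clock contributes 2 and the tokens contribute at least $-1$.

Hence every head and tail has true score at least $2/3$, and its other scores are negative. For a starter,
$$Ux_{y,j}=(-1)^{j+1}\frac{2B}{\alpha m}\,a_y .$$
Since $m\le2/\alpha^2$, its true score is at least $\alpha B\ge1$, and its other scores are at most zero.

The number of nodes is $O(1)$, and each private lock corrects a score vector of norm $O(1/\alpha)$. Thus $\|U\|=O(1/\alpha)$. Normalizing $U$ gives (2.3) with $\gamma/R\ge c_0\alpha\rho^3$.

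All the vectors are rational and computable from $n$. Multiplying them by a common denominator changes neither $\gamma/R$ nor any decision of MMPerc. This proves Theorem 2. **Q.E.D.**

### 2.3.6 Binary Data

The appended coordinates are already binary. It remains to treat the registers and the vectors $\phi_{y,j}$.

**Cells.** Replace each coordinate of $E\oplus E$ by $Q$ *positive* and $Q$ *negative cells*, each consisting of $D$ coordinates. The *image* $\bar x\in E\oplus E$ of a vector $x$ is obtained, for each original coordinate, by summing $x$ over the positive cells and subtracting its sum over the negative cells.

Replace $V(\theta)$ by the matrix $\tilde V(\theta)$ defined by $\tilde V(\theta)x=V(\theta)\bar x$. The formulas of section 2.3.3 for scores then hold for any vectors with the right images. Choose the following positive integers, in this order:

1. $D$, so that the two linear maps of Lemma 2 send vectors with entries in $D\mathbb Z$ to integer vectors;
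2. $\lambda$, so that $\lambda\nu_{12}$, $\lambda b_2$ and $\lambda b_3$ have entries in $D\mathbb Z$;
3. $J$, so that $\eta=JD$ satisfies $\eta\ge C_3(D+\lambda)$;
4. $Q$, sufficiently large in terms of $\alpha$ and the preceding choices.

Set $\epsilon=1$, $\zeta=2J$ and $P=4Q$. Represent the head and tail vectors of the test edges by indicators of unions of cells with the required images. The write of a test edge is then a signed sum of at most $2Q$ cells.

**Writes.** The analog of (W) is that a transition turns $\tilde V(\theta)$ into $\tilde V(\theta+\delta)$. For this, its run of type $y$ must do three things:

- add $2J$ to each positive clock cell of copy $y$, and $-2J$ to each negative one;
- add $\pm1$ to each of the $2Q$ cells of the changed counter in copy $y$, if there is one;
- cancel the write of the test edge, if that edge has type $y$.

The last two tasks amount to at most $4Q=P$ operations, each adding $\pm1$ to one cell. Assign at most one of them to each edge of the run.

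For the first task, arrange the $2Q$ clock cells of copy $y$ in a cycle. The $l$-th edge acts on the $J$ consecutive cells starting at position $l$, adding $+1$ to the positive ones and $-1$ to the negative ones. Every clock cell is covered exactly $2J$ times.

Each resulting write $p$ has entries in $\{0,\pm1\}$. Its image is $\eta\,\mathsf k\otimes a_y+p'$, with $\|p'\|\le D$ and all entries in $D\mathbb Z$. Lemma 2 supplies an integer vector $h$ whose size is bounded independently of $Q$.

Build the head by putting 1 where $p=-1$ and 0 where $p=+1$. Then put ones on suitable coordinates where $p=0$, so that its image equals $h$. There is room for this when $Q$ is large, because $p$ touches at most $J+1$ cells. Both this head and the tail obtained by adding $p$ are binary, and they have the required images.

As in section 2.3.3, (A1)–(A4) hold with a constant $C$ independent of $B$ and $n$. Choose an integer $B>\max(n,4C)$ with $\lambda B\ge C_1C/\rho^3$.

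**Starters.** The entries of $w_y^0$ are integers of absolute value at most $B$. Take $m=2B$, and for $1\le l\le B$ put, coordinatewise,
$$\phi_{y,2l-1}=\mathbf 1[w_y^0\ge l],\qquad \phi_{y,2l}=-\mathbf 1[w_y^0\le-l].$$
These vectors are aligned with $w_y^0$ and sum to it, and the resulting starters are binary. The entries of $\theta$ stay non-negative, so the description of the run in section 2.3.4 remains valid for $\tilde V(\theta)$. Choose $Z$ to satisfy (S3).

**The separator.** The matrix $U$ of section 2.3.5, with $\tilde V(\mathsf k)$ in place of $V(\mathsf k)$, handles the heads and tails as before. Each starter is the only example that is nonzero on its block $A'_{y,j}$. Choose $U$ on that block to give it a positive true score and negative other scores. This proves Theorem 3. **Q.E.D.**

## 2.4 Proof of Corollary 1

(1) Cyclic presentation is admissible. A test for convergence would therefore decide whether $\mathcal C$ halts on $n$.

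(2) A computable bound on the misclassifications of convergent runs would give a computable bound on the running time of $\mathcal C$ on its halting inputs. Running $\mathcal C$ for that long would decide halting.

(3) Let the list have $N$ examples. Give the last one multiplicity 1. Give each earlier one $\lceil N/\varepsilon\rceil$ times the total multiplicity of all later ones.

Suppose that the first $j-1$ distinct examples in the first shuffled epoch appear in the listed order. The next new example then differs from the $j$-th with probability at most $\varepsilon/N$. By the union bound, the order is admissible for the original list with probability at least $1-\varepsilon$. **Q.E.D.**
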